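# Low-Rank Matrix Interdiction

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix interdiction asks which $k$ columns to delete from a matrix so that the row maxima of what remains have the smallest sum. We ask how the difficulty of this problem depends on the rank $d$ of the matrix. The problem is polynomial for $d\le 2$ and NP-hard for $d=4$. For nonnegative matrices of fixed rank $d\ge 3$, we give a $(1+\epsilon)$-approximation algorithm whose running time is $2^{O(\epsilon^{-(d-2)/2}\log(1/\epsilon))}$ times a polynomial in the input size. Our main result is that, under the randomized Exponential Time Hypothesis, the exponent $(d-2)/2$ is optimal for every $d\ge4$.

## 1 Introduction

Kasiviswanathan and Pan [17] introduced *matrix interdiction* as a model for choosing which border crossings to secure. Given an $m\times n$ matrix and a budget $k$, one deletes $k$ columns and pays the largest surviving entry of every row. They showed that the problem is NP-hard. They also showed that deleting the columns with the largest sums is an $(n-k)$-approximation for nonnegative entries.

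In this paper, we ask what happens when the matrix has small rank. This occurs, for example, when the chance of evading detection at a crossing depends on which of $d$ physical scenarios holds, and each evader faces his own distribution over the scenarios. For every fixed rank $d\ge4$, we determine the cost of approximation. On nonnegative matrices, a factor $1+\epsilon$ can be achieved in time
$$2^{(1/\epsilon)^{(d-2)/2+o(1)}}\cdot \mathrm{poly}(\text{input size}),$$
and under the randomized Exponential Time Hypothesis (ETH) the constant $(d-2)/2$ cannot be lowered. Under the same hypothesis, the best ratio achievable in polynomial time is $1+(\log mn)^{-2/(d-2)\pm o(1)}$. The budget is arbitrary and is never exceeded. We also show that rank two is solvable exactly in polynomial time, and that the greedy algorithm of [17] is a $d$-approximation on nonnegative matrices. Our approximation scheme covers rank three, but our lower bounds do not.

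For $0/1$ matrices, matrix interdiction is the *minimum $p$-union* problem. Chlamtáč et al. [7] gave an $O(\sqrt n)$-approximation and solved interval hypergraphs exactly. Chlamtáč, Dinitz and Makarychev [8] improved the ratio to $O(n^{1/4+\epsilon})$. We know of no earlier study of the rank.

The closest work is geometric, since the rank-$d$ problem asks for $k$ outliers whose removal makes a convex hull in $\mathbb R^d$ small. Eppstein et al. [10] solved such problems in the plane by dynamic programming, and our rank-two algorithm is in the same spirit. In higher dimensions, the standard tools are coresets [1, 14] and Dudley's approximation of convex bodies [9]. Enumerating a net of convex bodies leads to the exponent $(d-1)/2$, and by Bronshtein's entropy bound [5] no net does better. We save a dimension by guessing the optimal body only along the walls of a recursive subdivision.

Tight lower bounds in fixed dimension are usually proved by routing wires through a grid [20, 22]. Such wires have polynomial length, which here would dilute the gap and lose the exponent. We instead build wires of polylogarithmic length from a Beneš network [4]. We also need a gap problem with a cardinality constraint and almost-linear size. Feige [11] and Khot [19] showed that random-looking queries yield gaps for cardinality-constrained problems; see [24] for recent reductions of polynomial size. We follow their idea, using the decoding along quadratic curves of Gemmell and Sudan [13].

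Section 2 defines the problem and treats rank two. Section 3 proves NP-hardness, and Section 4 proves the lower bound for approximation. Sections 5 and 6 contain the greedy analysis and the approximation scheme.

## 2 Low-Rank Matrix Interdiction

Let $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. For an $m\times n$ matrix $M$ and a nonempty $J\subseteq[n]$, let $M|_J$ consist of the columns in $J$. Define
$$val(M|_J)=\sum_{i=1}^m\max_{j\in J}M_{i,j},\qquad \|M\|=\sum_{i=1}^m\max_{j\in[n]}|M_{i,j}|.$$
We write $\mathrm{size}(M)$ for the encoding length of $M$. Implicit constants may depend on $d$.

**Definition 1 (Rank-$d$ Matrix Interdiction).** *Given a rational matrix $M$ of rank at most $d$ and an integer $0\le k<n$, find a set $J$ of $n-k$ columns minimizing $val(M|_J)$. The minimum is denoted $opt(M,k)$.*

**Geometric form.** Factor the matrix as $M_{i,j}=\langle u_i,v_j\rangle$ with $u_i,v_j\in\mathbb Q^d$. Zero rows can be discarded, so we assume $u_i\neq0$. Throughout, $J^*$ is an optimal set and
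$$h(x)=\max_{j\in J^*}\langle x,v_j\rangle .$$
The function $h$ is convex and positively homogeneous, and $opt(M,k)=\sum_i h(u_i)$.

**Theorem 2.** *Rank-two matrix interdiction is solvable in polynomial time.*

*Proof.* Sort the rows by the angle of $u_i$. Suppose that an entry $y_i$ is chosen from each row $i$. Put $K_i=\{j:M_{i,j}>y_i\}$ and
$$\mathrm{count}(y)=|K_1|+\sum_{i\ge2}|K_i\setminus(K_1\cup K_{i-1})|.$$
Every element of $\bigcup_iK_i$ is counted at its first occurrence. So if $\mathrm{count}(y)\le k$, deleting any $k$ columns that include this union gives value at most $\sum_i y_i$.

Now take $y_i=h(u_i)$. Then $j\in K_i$ exactly when $u_i$ lies in the convex cone $\{x:\langle x,v_j\rangle>h(x)\}$. These indices $i$ form a cyclic interval, so $j$ is counted at most once. No column of $J^*$ is counted, and hence $\mathrm{count}(y)\le k$.

It therefore suffices to minimize $\sum_i y_i$ subject to $\mathrm{count}(y)\le k$. Dynamic programming does this, with states consisting of $i$, $y_1$, $y_i$ and the count so far. □

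## 3 NP-hardness Result

In this section, we show that rank four is NP-hard. We first describe a way of simulating an incidence matrix by a matrix of small rank, which is used again in Section 4.

**Definition 3 (Realization).** *Let $H$ be a bipartite graph on row nodes and column nodes, with no isolated row node. A rank-$d$ realization of $H$ assigns $\rho(u)\in\mathbb Q$ and $x(u)\in\mathbb Q^{d-1}$ to each row node $u$, and $\kappa(v)\in\mathbb Q$ and $y(v)\in\mathbb Q^{d-1}$ to each column node $v$. The slack*
$$S(u,v)=\rho(u)+\kappa(v)-\langle x(u),y(v)\rangle$$
*must be $0$ when $u,v$ are adjacent and at least $1/2$ otherwise. The height of the realization is $\Gamma=1+\max_{u,v}|\langle x(u),y(v)\rangle-\kappa(v)|$.*

Suppose that each node has a nonnegative integer multiplicity, written in unary. For a set $U$ of row nodes, let $w(U)$ be its total multiplicity. Let $c(U)$ be the total multiplicity of the column nodes whose neighbors all lie in $U$. Define
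$$W(p)=\min\{w(U):c(U)\ge p\}.$$

**Lemma 1.** *Let a rank-$d$ realization of height $\Gamma$ be given, and let $p\ge0$ be an integer no larger than the total column multiplicity. In polynomial time one can construct a rank-$d$ instance $(M,k)$ and a number $val_0$ such that*
$$opt(M,k)=val_0+W(p)/2 .$$
*The entries of $M$ lie in $[0,2\Gamma]$, and its number of rows is the total row multiplicity.*

*Proof.* Create rows and *ordinary* columns according to the multiplicities, with entries
$$\Gamma-\kappa(v)+\langle x(u),y(v)\rangle=\Gamma+\rho(u)-S(u,v).$$
Let $k$ be the number of ordinary columns minus $p$. For each column node, add $k+1$ *floor* columns, whose entries are smaller by $1/2$. Each entry is an inner product in dimension $d-1$ plus a term depending only on the column, so the rank is at most $d$.

After $k$ deletions, every column node still has a floor column. The maximum in a row of $u$ is therefore $\Gamma+\rho(u)$ if an adjacent ordinary column survives, and $\Gamma+\rho(u)-1/2$ otherwise. Let $U$ be the set of row nodes of the first kind. Then $c(U)\ge p$, and the value is $val_0+w(U)/2$, where $val_0$ is the sum of $\Gamma+\rho(u)-1/2$ over all rows.

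Conversely, if $c(U)\ge p$, keep the floor columns and $p$ ordinary columns whose neighbors lie in $U$. The value is at most $val_0+w(U)/2$. □

We now combine the clique reduction of [17] with the neighborliness of the moment curve [12]. The latter is a familiar source of hardness in four dimensions [3, 6].

**Theorem 4.** *Rank-four matrix interdiction is NP-hard, even for nonnegative matrices.*

*Proof.* Given a graph $([n_0],E)$, take its edges as row nodes and its vertices as column nodes, all with multiplicity one. Set
$$S(\{s,t\},j)=(j-s)^2(j-t)^2 .$$
Expanding in powers of $j$ gives a rank-four realization of the incidence graph, with $\rho(\{s,t\})=s^2t^2$, $\kappa(j)=j^4$ and $y(j)=(j,j^2,j^3)$. The number $W(n_0-k)$ is $|E|$ minus the largest number of edges spanned by $k$ vertices. It equals $|E|-\binom k2$ exactly when there is a $k$-clique. Lemma 1 completes the reduction. □

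## 4 Inapproximability Result

In this section, we fix $d\ge4$ and put $a=d-2$. The randomized ETH [15] states that, for some $c>0$, no bounded-error algorithm decides 3SAT on $n_0$ variables in time $O(2^{cn_0})$. We use the following form of the PCP theorem.

**Theorem 5 (Moshkovitz and Raz [23]).** *There is a polynomial-time reduction from 3SAT formulas of size $n_0$ to systems of linear equations over $\mathbb F_2$ of size $n_0^{1+o(1)}$, with at most three variables per equation. A satisfiable formula gives a YES system, in which some assignment satisfies at least $0.9$ of the equations. An unsatisfiable formula gives a NO system, in which every assignment satisfies at most $0.6$ of them.*

Let $\nu$ be the number of variables plus the number of equations. By the sparsification lemma [16], the randomized ETH rules out distinguishing YES from NO systems in time $2^{O(\nu^{1-\delta})}$, for every $\delta>0$.

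**From equations to a cardinality constraint.** Let $G=(A,B,E)$ be a bipartite multigraph with an integer threshold $\theta_b\ge0$ for each $b\in B$. For $Y\subseteq A$, let $e(b,Y)$ count the edges between $b$ and $Y$, and define
$$\Phi(Y)=\sum_{b\in B}\big(e(b,Y)-\theta_b\big)_+ .$$

**Lemma 2.** *Fix $\delta>0$, let $\nu$ be sufficiently large, and put $\Delta=\lceil\nu^\delta\rceil$. A randomized polynomial-time algorithm turns a system into a multigraph $G$, thresholds, and a number $\Phi_0$ such that, with probability at least $0.9$:*

1. *$N=|A|$ is even, $N\le\nu^{1+\delta}$, $|B|\le\Delta N$, and all degrees and thresholds are at most $\Delta$;*
2. *for a YES system, some $Y$ of size $N/2$ has $\Phi(Y)\ge\Phi_0$;*
3. *for a NO system, every $Y$ of size $N/2$ has $\Phi(Y)\le\Phi_0-N$.*

*Proof.* Put $s=\lceil6/\delta\rceil$, $g=\lceil\nu^{1/s}\rceil$ and $r=2sg+3$. Let $\mathbb F$ be a field of characteristic two with $r<|\mathbb F|\le2r$, and fix distinct nonzero $t_1,\dots,t_r\in\mathbb F$. Choose $F_0\subseteq\mathbb F$ of size $g$, and give each variable $i$ its own point $p_i\in F_0^s$. Let
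$$A=\mathbb F^s\times\mathbb F\times\mathbb F_2 .$$
Then $N$ is even and $N=O(\nu^{1+1/s})$.

A *decoder* for variable $i$ makes three independent uniform choices:

- a curve $\xi(t)=p_i+tq+t^2q'$, with $q,q'\in\mathbb F^s$;
- a vector $\lambda\in\mathbb F^r$ such that $\sum_l\lambda_lf(t_l)=f(0)$ for every polynomial $f$ of degree at most $r-3$;
- a vector $\sigma\in\mathbb F_2^r$ with sum zero.

It queries the $r$ elements $(\xi(t_l),\lambda_l,\sigma_l)$ of $A$. These queries are uniform and pairwise independent. Indeed, any two values $\xi(t_l)$ can be prescribed, and they determine $q,q'$. Any two coordinates of $\lambda$ can be prescribed, and they determine the others through a Vandermonde system. Any two coordinates of $\sigma$ are independent and uniform because $r\ge3$.

A *test* picks a uniformly random equation, with right-hand side $\chi\in\{0,1\}$, and runs independent decoders for its variables. It also picks $\theta$ uniformly from the $2r$ integers in $[0,4r)$ for which $\theta+\chi$ is odd.

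Fix $Y$ of size $N/2$, and let $\tau\le3r$ be the number of queries that fall in $Y$. Say that the test *fails* if $\tau+\chi$ is odd. Summing over the choices of $\theta$ gives
$$\sum_\theta(\tau-\theta)_+=\sum_{\theta'=1,3,\dots,4r-1}(\tau+\chi-\theta')_+=\left\lfloor\frac{(\tau+\chi)^2}{4}\right\rfloor .$$
Consequently,
$$\mathbb E(\tau-\theta)_+=\frac{Q-\Pr[\text{fail}]}{8r},\qquad\text{where }Q=\mathbb E(\tau+\chi)^2. \tag{1}$$
By pairwise independence, an equation with $r'$ queries has conditional expectation $\mathbb E(\tau+\chi)^2=(r'/2+\chi)^2+r'/4$. Thus $Q$ is easy to compute and *does not depend on $Y$*.

For a YES system, take a good assignment $(x_i)$. Let $\mathrm{Tr}:\mathbb F\to\mathbb F_2$ be the trace, which is additive and onto. Interpolation on $F_0^s$ gives a polynomial $P$ of total degree at most $sg$ with $\mathrm{Tr}\,P(p_i)=x_i$. The set
$$Y=\{(p,\lambda,\sigma)\in A:\mathrm{Tr}(\lambda P(p))+\sigma=1\}$$
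has size $N/2$. Since $P\circ\xi$ has degree at most $r-3$, the number of queries of decoder $i$ that fall in $Y$ has parity $x_i$. Hence $\Pr[\text{fail}]\le0.1$.

For a NO system, take any $Y$ and run one decoder for each variable, independently. The resulting parities form a random assignment. The failure probability is the expected fraction of equations that this assignment violates, so it is at least $0.4$.

Let $B$ consist of $Z=CNr^4$ independent tests, where $C$ is a large constant. Join each test to its queries and give it its threshold. By Hoeffding's inequality and a union bound over at most $2^N$ sets, with probability at least $0.95$ the average $\Phi(Y)/Z$ is within $0.05/(8r)$ of (1) for every $Y$ of size $N/2$. Put $\Phi_0=Z(Q-0.15)/(8r)$. Statement 2 follows. In the NO case we get $\Phi(Y)\le\Phi_0-Z/(40r)\le\Phi_0-N$, which is statement 3.

The degree of a vertex of $A$ is a sum of independent variables in $[0,3r]$ with total mean at most $3Cr^5$. By the Chernoff bound, it exceeds $6Cr^5$ with probability at most $e^{-Cr^4/3}$. As $N\le2(2r)^{s+1}$, with probability at least $0.95$ all these degrees are $O(r^5)=O(\nu^{5/s})$. This gives statement 1. □

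**Routing.** We next realize a subdivision of $G$ in rank $a+2$. The height of the realization determines the exponent in the lower bound, so it must be kept close to $N^{2/a}$. Let $L=2^\ell$ with $\ell\geq 1$.

**Definition 6 (Layers and Links).** *A layer is a finite set $V$ with a position map $z:V\to\{0,\dots,6L-1\}^a$. A link from $(V,z)$ to $(V',z')$ is a pair of potentials $\alpha:V\to\frac12\mathbb Z$ and $\beta:V'\to\frac12\mathbb Z$ such that*
$$\alpha(v)+\beta(v')-\langle z(v),z'(v')\rangle\ge0\qquad\text{for all }v\in V,\ v'\in V'.$$
*The link joins the pairs for which equality holds.*

A link can be read in either direction, and its nonzero slacks are at least $1/2$. A link that joins a perfect matching is a dual certificate for an optimal transport map. All the links below are computable in time polynomial in $L$ and the sizes of the layers.

**Lemma 3.** *The following links exist, with potentials of absolute value $O(L^2)$.*

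*(a) Let $f$ be a nondecreasing map of $\{0,\dots,6L-1\}$ into itself, and let $\hat f$ apply $f$ to coordinate $i$ of a vector. Suppose that the $i$th coordinate of every $z'(v')$ is a value of $f$. Then some link joins $v,v'$ exactly when $\hat f(z(v))=z'(v')$. The potential of a node depends only on $\hat f$, its side of the link, and its position.*

*(b) Let $v\mapsto(u(v),b(v))$ be an injection of $V$ into $\{0,\dots,L-1\}^a\times\{0,1\}$. Put $\omega=5Le_i$ and $\omega'=5L(e_i+e_j)$, where $e_i,e_j$ are distinct standard unit vectors. Then some link from $(V,u+b\omega)$ to $(V,u+b\omega')$ joins each element to itself and to nothing else.*

*Proof.* (a) We add up potentials coordinate by coordinate. In coordinates other than $i$, use $x^2/2$ and $y^2/2$, which give slack $(x-y)^2/2$. In coordinate $i$, use
$$\alpha(x)=\sum_{t=0}^{x-1}\frac{f(t)+f(t+1)}2,\qquad\beta(y)=\max_{0\le x<6L}\big(xy-\alpha(x)\big).$$
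If $y$ is a value of $f$, then $\alpha(x)-xy$ strictly decreases until $x$ reaches the interval $f^{-1}(y)$, is constant on that interval, and strictly increases afterwards. So the slack vanishes exactly when $f(x)=y$.

(b) Use
$$\alpha=\tfrac12|u|^2+b\langle\omega',u\rangle+\tfrac b2\langle\omega,\omega'\rangle,\qquad \beta=\tfrac12|u|^2+b\langle\omega,u\rangle+\tfrac b2\langle\omega,\omega'\rangle .$$
The slack between $(u,b)$ and $(u',b')$ is
$$\tfrac12|u-u'|^2+(b-b')\big(\langle\omega',u\rangle-\langle\omega,u'\rangle\big)+\tfrac12(b-b')^2\langle\omega,\omega'\rangle .$$
If $b=b'$, it vanishes only for $u=u'$. If $b\ne b'$, it is at least $25L^2/2-10L^2>0$. □

Call a link between two placements of the same set a *move* if it joins each element to itself and to nothing else.

**Lemma 4.** *Any two injective placements of a set in $\{0,\dots,L-1\}^a$ are connected by a sequence of $\mu=12\ell(2a\ell-1)$ moves with potentials $O(L^2)$.*

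*Proof.* View a position as $a$ registers of $\ell$ bits each. Some permutation of $\{0,1\}^{a\ell}$ takes the first placement to the second. By Beneš's theorem [4], this permutation is a composition of $2a\ell-1$ *flips*, computable in polynomial time. A flip adds to one bit, modulo two, a function of the remaining bits. It suffices to carry out a flip in $12\ell$ moves.

Suppose the bit is in register $i$. Since $a\ge2$, we can choose another register $j$. A *turn* consists of the following six moves.

First, let $b$ be the lowest bit of register $i$. Let $b'$ be $b$ plus any chosen function of the other bits, modulo two. Change registers $(i,j)$ by
$$(2x+b,\ y)\ \to\ (2x+b,\ 2y+b')\ \to\ (x,\ 2y+b').$$
Both outer placements are injective, and each is obtained from the middle one by applying $t\mapsto\lfloor t/2\rfloor$ to one coordinate. So both steps are moves, by Lemma 3(a).

Register $j$ now has $\ell+1$ bits. Write the position as $u+bLe_j$, where $b$ now denotes its highest bit. All coordinates of $u$ are below $L$, and $u_i<L/2$. Continue with
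$$u+bLe_j\ \to\ u+5bLe_j\ \to\ u+5bL(e_i+e_j)\ \to\ u+5bLe_i\ \to\ u+b\tfrac L2e_i .$$
The middle two steps are moves by Lemma 3(b). The first and last are moves by Lemma 3(a), with $f(t)=\min\{t,L\}+(t-5L)_+$ and $f(t)=\min\{t,L/2\}+(t-5L)_+$ respectively.

A turn sends the lowest bit of register $i$ to the bottom of register $j$, and the highest bit of register $j$ to the top of register $i$. It thus rotates a ring of $2\ell$ bits by one place. After $2\ell$ turns, every bit is back in place and has passed once through the first part of a turn. We apply the flip when the required bit passes, and take $b'=b$ at all other times. □

**Stacking the layers.** Consider layers $V_0,\dots,V_T$, with a link between each two consecutive ones. A node receives a potential $\pi^-$ from the preceding link and a potential $\pi^+$ from the following link. In the two end layers, set the missing potential equal to the other one. Call a layer *flat* if $\pi^-=\pi^+$ on it.

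**Lemma 5.** *Suppose that the potentials are $O(L^2)$, that at least one of any two consecutive layers is flat, and that every node of an odd layer is joined to some node. Then the graph of joined pairs, with the odd layers as row nodes, has a rank-$(a+2)$ realization of height $O(L^2T^2)$.*

*Proof.* Choose a positive integer $C=O(L^2)$ bounding the absolute values of all potentials and all inner products of positions. Put $K=4C$. For $v\in V_s$, define
$$\bar\pi(v)=\frac{\pi^-(v)+\pi^+(v)}2,\qquad\psi(v)=\frac{\pi^-(v)-\pi^+(v)}2,\qquad t(v)=Ks+\psi(v).$$
Give row nodes the vectors $(z(v),t(v))$ and column nodes the vectors $(z(v),t(v)/K)$. Define both $\rho$ and $\kappa$ by the formula $\bar\pi(v)+s\psi(v)+Ks^2/2-K/4$. The height is $O(L^2T^2)$.

Let $u\in V_s$ and $v\in V_{s+g}$, with $g$ positive and odd. Whichever of the two is the row node, their slack is
$$\bar\pi(u)+\bar\pi(v)-\langle z(u),z(v)\rangle+g\big(\psi(v)-\psi(u)\big)+\frac K2(g^2-1)-\frac{\psi(u)\psi(v)}K .$$
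If $g=1$, flatness makes the last term zero. What remains is $\pi^+(u)+\pi^-(v)-\langle z(u),z(v)\rangle$, the slack of the link. If $g\ge3$, the slack is at least
$$-3C-2gC+2C(g^2-1)-C/4>1 . \qquad\square$$

For $\Lambda\ge1$, define a graph $H_\Lambda$ as follows. The vertices of $G$ are row nodes. Each edge of $G$ becomes an alternating path with $\Lambda$ inner row nodes and $\Lambda+1$ column nodes. Each vertex of $A$ also receives a pendant column node.

**Lemma 6.** *Let $G$ satisfy statement 1 of Lemma 2. For some $\Lambda=O(\log^2\nu)$, one can construct in polynomial time a rank-$d$ realization of $H_\Lambda$ of height $O(\Delta^3\Lambda^2N^{2/a})$.*

*Proof.* Put $L_0=\lceil(\Delta N)^{1/a}\rceil$, and let $L$ be the least power of two with $L\geq\Delta L_0$. Since $a\ge2$, we have $L^2=O(\Delta^3N^{2/a})$. Place each of $A$ and $B$ injectively in $\{0,\dots,L_0-1\}^a$.

If a vertex of $A$ is at $(x_1,\dots,x_a)$, place its edges at distinct points $(\Delta x_1+t,x_2,\dots,x_a)$ with $0\le t<\Delta$. This gives an injective placement $z_0$ of $E$. Lemma 3(a), with $f(t)=\lfloor t/\Delta\rfloor$, joins each edge to exactly its end in $A$. In the same way, $B$ gives a placement $z_\mu$ of $E$ and a link to $B$. Lemma 4 supplies moves through placements $z_0,z_1,\dots,z_\mu$.

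Put the pendant nodes in a layer of their own, at the points $(\Delta x_1,x_2,\dots,x_a)$, and link them to $A$ using the same $f$. Now traverse each move forwards, backwards, and forwards again, with a new copy of $E$ for each layer:
$$\text{pendants},\ A,\ z_0,\quad z_1,z_0,z_1,\quad z_2,z_1,z_2,\quad\dots,\quad z_\mu,z_{\mu-1},z_\mu,\quad B .$$
The first two layers of each triple are flat, because they have the same link on both sides. The layer $A$ and the two end layers are also flat. No two of the remaining layers are consecutive.

There are $3\mu+1$ copies of $E$, and $\mu$ is even. Hence the joined pairs form $H_\Lambda$ with $\Lambda=3\mu/2$, and Lemma 5 applies. □

**Theorem 7.** *Assume the randomized ETH. Fix $d\ge4$ and $0<\gamma<(d-2)/2$. No bounded-error algorithm, given $\epsilon\in(0,1/2]$ and a rank-$d$ instance with entries in $[0,1]$, finds a solution of value at most $opt(M,k)+\epsilon m$ in time*
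$$\mathrm{size}(M)^{O\left((1/\epsilon)^{(d-2)/2-\gamma}\right)}.$$
*In particular, none finds a $(1+\epsilon)$-approximation in this time.*

*Proof.* The last sentence follows from the first, since $opt(M,k)\le m$.

Fix $0<\delta<\gamma/(2a^2)$. Apply Lemma 2 to a system of equations, assume that its conclusions hold, and realize $H_\Lambda$ with height $\Gamma$ by Lemma 6. Put
$$X=(\Lambda+1+\Delta)\Delta N,\qquad\Omega=2\Delta X/N .$$
Give multiplicity $\Omega$ to the vertices of $A$ and to the pendant nodes, multiplicity $\theta_b$ to each $b\in B$, and multiplicity one to all other nodes. The row nodes outside $A$ have total multiplicity at most $X$, and so do the non-pendant column nodes. Thus, for any set $U$ of row nodes and $Y=U\cap A$,
$$\Omega|Y|\le w(U),\qquad\Omega|Y|\le c(U)\le\Omega|Y|+X. \tag{2}$$

Consider the contribution to $c(U)-w(U)$ of the inner nodes of one path. If an end of the path is outside $U$, charge each counted column node to its neighbor in the direction of that end. These neighbors are distinct inner nodes in $U$, so the contribution is at most zero. If both ends are in $U$, the same charging leaves at most one column node uncharged. The pendant nodes cancel the vertices of $Y$. Therefore
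$$c(U)-w(U)\le\sum_{b\in U\cap B}\big(e(b,Y)-\theta_b\big)\le\Phi(Y). \tag{3}$$
For each $Y$, equality is attained by taking $Y$, the vertices $b$ with $e(b,Y)>\theta_b$, and the inner row nodes of all paths between them.

Call an integer $p$ *admissible* if $\Omega N/2\le p\le\Omega N/2+X$ and $p$ is at most the total column multiplicity. For a YES system, take $Y$ from Lemma 2, take $U$ attaining equality in (3), and put $p=c(U)$. Then $p$ is admissible and
$$W(p)\le p-\Phi_0 .$$

For a NO system, we claim that every admissible $p$ has
$$W(p)\ge p-\Phi_0+N/2 .$$
Suppose instead that $c(U)\ge p$ and $w(U)<p-\Phi_0+N/2$. Since $\Phi\ge0$, Lemma 2 gives $\Phi_0\ge N$, so $w(U)<p$. By (2), $|Y|$ differs from $N/2$ by at most $X/\Omega=N/(2\Delta)$. Adding or removing one vertex changes $\Phi$ by at most $\Delta$, so $\Phi(Y)\le\Phi_0-N/2$. But (3) gives $\Phi(Y)>\Phi_0-N/2$. This contradiction proves the claim.

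For each admissible $p$, build the instance of Lemma 1 and divide it by $2\Gamma$. It has size polynomial in $\nu$, and its number of rows is $m\le\Omega N+X=O(\Delta^3\Lambda N)$. Set $\epsilon=N/(16\Gamma m)$. A solution with additive error $\epsilon m$ determines $W(p)$ up to a one-sided error of $N/4$. Such solutions for all admissible $p$ therefore distinguish YES from NO. If the algorithm is randomized, we repeat each call $O(\log\nu)$ times and keep the best solution.

For large $\nu$,
$$1/\epsilon=O(\Delta^6\Lambda^3N^{2/a})\le\nu^{2/a+8\delta}. \tag{4}$$
Finally, $(2/a+8\delta)(a/2-\gamma)\le1-2\gamma/a+4a\delta<1$. The total time would thus be $2^{O(\nu^{1-\delta'})}$ for some $\delta'>0$, contradicting the randomized ETH. □

## 5 Greedy Approximation Algorithm

In this section, we bound the ratio of the greedy algorithm of [17] by the rank. That algorithm computes the column sums $c_j=\sum_iM_{i,j}$, deletes $k$ columns with the largest sums, and returns the remaining matrix $M_g$. We use the standard construction of a barycentric spanner [2].

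**Lemma 7.** *The columns of a rational matrix contain a basis of its column space in which every column has coefficients in $[-1,1]$. A basis with coefficients in $[-2,2]$ can be found in polynomial time.*

*Proof.* Fix coordinates on the column space. By Cramer's rule, exchanging a basis column for another column multiplies the determinant by the corresponding coefficient. A basis of largest absolute determinant proves the first statement. For the second, exchange as long as some coefficient exceeds $2$ in absolute value. Each exchange more than doubles the absolute determinant, so there are polynomially many exchanges. □

Let $M$ be nonnegative of rank at most $d$. Apply the lemma to $M|_J$. Each entry is at most the sum of the basis entries in its row, so
$$\max_{j\in J}c_j\ \le\ val(M|_J)=\|M|_J\|\ \le\ d\max_{j\in J}c_j. \tag{5}$$
See Lavi [21] for related inequalities for matrices of bounded rank.

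**Theorem 8.** *If $M$ is nonnegative and has rank at most $d$, then $val(M_g)\le d\cdot opt(M,k)$. The factor $d$ is tight for this algorithm.*

*Proof.* Greedy minimizes the largest surviving column sum. By (5), $val(M_g)\le d\max_{j\in J^*}c_j\le d\cdot opt(M,k)$.

For tightness, take the columns $e_1,\dots,e_d$ and $d$ copies of $(1+\epsilon)e_1$, with $k=d$. Greedy has value $d$, while the optimum is at most $1+\epsilon$. □

## 6 Approximation Scheme

In this section, we match the exponent of Theorem 7. Fix $d\ge3$, put $a=d-2$, and allow entries of either sign. By Lemma 7 and a rescaling, we can compute a representation
$$M_{i,j}=w_i\langle x_i,v_j\rangle,\qquad\|x_i\|_\infty=1,\quad\|v_j\|_\infty\le1,\quad w_i>0,\quad\sum_iw_i\le2\|M\|. \tag{6}$$
The rows are now weighted points on the boundary $\Sigma$ of $[-1,1]^d$, and $opt(M,k)=\sum_iw_ih(x_i)$. We will guess $h$ only on pieces of $\Sigma$ of dimension $a$, using a version of Dudley's construction [9].

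**Lemma 8.** *Let $F\subseteq[-1,1]^a$ be an axis-parallel cube of side $\sigma$, and let $0<\zeta\le\min\{\sigma,1\}$ be rational. There is an explicit family of*
$$2^{O((\sigma/\zeta)^{a/2}\log(2/\zeta))}$$
*convex piecewise linear functions with the following property. If $g$ is a maximum of finitely many affine functions with slopes in $[-1,1]^a$ and constant terms in $[-3,3]$, then some member $\phi$ satisfies $g\le\phi\le g+\zeta$ on $F$.*

*Proof.* For each $x\in F$, choose an affine piece attaining $g(x)$, and let $p(x)$ be its slope. The points $x/\sigma+p(x)$ lie in a cube of side $3$. Choose a maximal set of $x$'s for which these points are more than $\sqrt{\zeta/\sigma}$ apart. It has $O((\sigma/\zeta)^{a/2})$ elements.

By maximality and convexity, each $x\in F$ has a chosen $x'$ whose piece falls short of $g(x)$ by at most
$$\langle p(x)-p(x'),x-x'\rangle\le\frac\sigma4\left|\frac{x-x'}\sigma+p(x)-p(x')\right|^2\le\frac\zeta4 .$$
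Raise the chosen pieces by $\zeta/2$, and round their coefficients to multiples of $\zeta/(4d)$. Rounding changes their values by at most $\zeta/4$, so their maximum lies between $g$ and $g+\zeta$. The family consists of all maxima of that many affine functions with coefficients in $\frac{\zeta}{4d}\mathbb Z\cap[-5,5]$. □

**Cells and plans.** Let $0<\epsilon\le1/2$ and $\eta=\epsilon/(10+8d)$. Let $D$ be the least integer with $2^{-D}\le\eta$. We form a tree of closed *cells* of depth $D$. The root is $\Sigma$, and its children are the $2d$ facets. Every other internal cell is split into $2^{d-1}$ equal subcubes.

A leaf has side at most $4\eta$. On a leaf, $h$ and each $\langle\cdot,v_j\rangle$ are therefore within $2d\eta$ of their values at the center. Assign each row $i$ to one leaf containing $x_i$.

The *walls* of an internal cell are the $a$-dimensional faces of its children. For a cell at depth $s$, they are cubes of side $\sigma_s=2^{1-s}$. Put
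$$\zeta_s=\eta(3/4)^s,\qquad\delta_s=\sum_{t=0}^{s-1}\zeta_t\le4\eta .$$
For $s<D$ we have $\zeta_s\le\eta<\sigma_s$.

A *plan* makes the following choices.

- Each internal cell at depth $s$ chooses, for each of its walls, a function $\phi$ from Lemma 8 with accuracy $\zeta_s$. The cell *rejects* column $j$ if $\langle x,v_j\rangle>\phi(x)$ somewhere on one of these walls. This can be checked by linear programming.
- Each leaf, with center $o$, chooses a threshold $y\in\eta\mathbb Z\cap[-d,d+1]$. It *rejects* column $j$ if $\langle o,v_j\rangle>y$.

A cell is *charged* for $j$ if it rejects $j$ and no proper ancestor does. The *count* of a plan is the total number of charges. Its *cost* is $\sum_iw_iy_i$, where $y_i$ is the threshold of the leaf of row $i$.

The algorithm below takes a cell $C$ and the set $I$ of columns not rejected by its proper ancestors. For every count from $0$ to $k$, it returns a cheapest plan for the subtree of $C$ with that count, if one exists.

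> **ALGORITHM WALLS$(C,I)$**
>
> 1. If $C$ is a leaf, try every threshold and return a cheapest one for each count.
> 2. Otherwise, for every choice of functions on the walls of $C$:
>    - find the set $R\subseteq I$ of columns that $C$ rejects;
>    - call WALLS$(C',I\setminus R)$ for every child $C'$;
>    - combine the answers by min-plus convolution over the counts, and add $|R|$ to each count.
> 3. Return a cheapest plan found for each count at most $k$.

Once the wall functions of $C$ are fixed, costs and counts add over its children. By induction, WALLS$(\Sigma,[n])$ yields a cheapest plan of count at most $k$.

A plan may charge the same column in several subtrees. The next lemma shows that this can be avoided at little cost, by letting the guesses rise with the depth.

**Lemma 9.** *Some plan has count at most $k$ and cost at most $opt(M,k)+(5+2d)\eta\sum_iw_i$.*

*Proof.* Two coordinates are fixed on a wall, so Lemma 8 applies to the restriction of $h+\delta_s$. On each wall of a cell at depth $s$, choose $\phi$ with
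$$h+\delta_s\le\phi\le h+\delta_{s+1}.$$
At each leaf, choose $y$ with $h(o)+\delta_D\le y\le h(o)+\delta_D+\eta$. This gives the stated cost. No column of $J^*$ is rejected, so it remains to show that no column is charged twice.

Suppose that two cells are charged for $j$. Neither is an ancestor of the other. Let $C$ be their lowest common ancestor, at depth $s$. The two rejections give points $x,x'$, lying in two distinct children of $C$, that belong to
$$\mathcal K=\{x\in\mathbb R^d:\langle x,v_j\rangle>h(x)+\delta_{s+1}\|x\|_\infty\}.$$
The right-hand side of this inequality is convex and positively homogeneous. Hence $\mathcal K$ is a convex cone that does not contain the origin.

It follows that some path in $C\cap\mathcal K$ runs from $x$ to $x'$. If $C$ is a cube, take the segment between them. If $C=\Sigma$, take the radial projection of that segment. The children of $C$ are closed, cover $C$, and intersect only in walls. So the path meets a wall of $C$. At such a point, $\langle\cdot,v_j\rangle>h+\delta_{s+1}\ge\phi$. Thus $C$ rejects $j$, and its descendants cannot be charged for $j$, a contradiction. □

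**Theorem 9.** *Fix $d\ge3$. Given a rank-$d$ instance and $\epsilon\in(0,1/2]$, a solution of value at most $opt(M,k)+\epsilon\|M\|$ can be found deterministically in time*
$$2^{O(\epsilon^{-(d-2)/2}\log(1/\epsilon))}\cdot\mathrm{poly}(\mathrm{size}(M)).$$
*If $M$ is nonnegative, a $(1+\epsilon)$-approximation can be found within the same time bound.*

*Proof.* Compute a cheapest plan of count at most $k$. Every rejected column is charged at least once, so we can delete a set of exactly $k$ columns containing all rejected ones. Each surviving column has $\langle x_i,v_j\rangle\le y_i+2d\eta$ for every row $i$. By Lemma 9 and (6), the value is at most
$$opt(M,k)+(5+4d)\eta\sum_iw_i\le opt(M,k)+\epsilon\|M\| .$$

A cell has $O(1)$ walls and children, and $\zeta_s\ge\eta^2/2$ at every depth. A call at depth $s$ therefore makes $2^{O((\sigma_s/\zeta_s)^{a/2}\log(1/\eta))}$ recursive calls. Since $\sigma_s/\zeta_s=(2/\eta)(2/3)^s$, these exponents form a geometric series with sum $O(\eta^{-a/2}\log(1/\eta))$. The remaining work is polynomial in $\mathrm{size}(M)$ and $1/\eta$ per call. This proves the time bound.

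If $M$ is nonnegative, first run Greedy. By (5), no column with $c_j>val(M_g)$ lies in $J^*$. Delete these columns and reduce the budget accordingly, which leaves the optimum unchanged. By (5) and Theorem 8, the remaining matrix $M'$ satisfies
$$\|M'\|\le d\cdot val(M_g)\le d^2\,opt(M,k).$$
Apply the first part to $M'$ with accuracy $\epsilon/d^2$. □

**Corollary 10.** *Fix $d\ge4$ and $0<\gamma<2/(d-2)$. On nonnegative rank-$d$ instances, the ratio $1+(\log mn)^{-2/(d-2)+\gamma}$ is achievable in polynomial time. Under the randomized ETH, the ratio $1+(\log mn)^{-2/(d-2)-\gamma}$ is not.*

*Proof.* For $\epsilon=(\log mn)^{-2/a+\gamma}$ we have $\epsilon^{-a/2}\log(1/\epsilon)=o(\log mn)$. Theorem 9 gives the first statement.

For the second, choose $\delta>0$ with $(1-\delta)(2/a+\gamma)>2/a+8\delta$. Build the instances in the proof of Theorem 7 with this $\delta$, and repeat every row $2^{\lceil\nu^{1-\delta}\rceil}$ times. Repetition preserves the rank and all approximation ratios. On the enlarged matrices, the stated ratio gives the accuracy required by (4). A polynomial-time algorithm would then distinguish YES from NO systems in time $2^{O(\nu^{1-\delta})}$. □

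## 7 Conclusion

For nonnegative matrices of fixed rank $d\ge4$, and under the randomized ETH, the optimal exponent of $1/\epsilon$ in an approximation scheme for matrix interdiction is $(d-2)/2$. Rank two is polynomial.

Rank three remains open. Theorem 9 gives the exponent $1/2$, but the routing in Lemma 4 needs two registers, and we do not know whether the exact problem is NP-hard. The corresponding question about convex hulls of outlier-free point sets in three dimensions is also of independent interest; see [18] for related work on peeling.
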